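# Signature Analysis and Minimax Drift Estimation for fOU Processes: The Limits of Geometric Rough Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the drift matrix of a fractional Ornstein–Uhlenbeck process can be estimated from Stratonovich signatures of a fixed depth $N\ge2$, recorded over $n$ equal windows of total length $T\ge1$. The process starts at zero and has dimension at least two, identity volatility and Hurst parameter in $(\frac14,\frac12]$. The drift is bounded, with uniformly positive-definite symmetric part. For symmetric drift, the minimax mean square error has order $1/\min(n,T)$ at every depth. In particular, no function of a single signature of fixed depth is consistent as $T\to\infty$. If the antisymmetric part of the drift has size $\eta$, the order is unchanged for $N=2,3$ and becomes $1/(\min(n,T)+\eta^2T)$ for $N\ge4$. By contrast, a single non-geometric signature of depth four, with a parameter-free correction, gives error $O(1/T)$ for all these drifts.

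**Keywords.** Signature, Lévy area, Non-geometric rough path, FOU processes, Minimax lower bound, Reversibility.

**MSC[2020]:** 60L10, 60H07, 62C20, 62M09.

## 1 Introduction

Rough path methods in statistics summarize a trajectory by finitely many iterated integrals. The complete signature determines a geometric rough path up to tree-like equivalence [1], but an estimator uses only a truncation of it. One would like to know how much statistical information the truncation retains.

We study this question for the fractional Ornstein–Uhlenbeck (fOU) process
$$dX_t=-\Gamma X_t\,dt+dB_t,\qquad X_0=0,\tag{1.1}$$
where $B$ is a $d$-dimensional fractional Brownian motion (fBM), $d\ge2$, with known Hurst parameter $H\in(\frac14,\frac12]$. Write $\Gamma=S+A$, with $S$ symmetric and $A$ antisymmetric, and let $|\cdot|$ be the Euclidean (Frobenius) norm. Fix $0<\lambda_-<\lambda_+$ and set
$$\mathcal K=\{\Gamma:\lambda_-\mathrm{Id}\le S\le\lambda_+\mathrm{Id},\ |A|\le2\},\qquad \Theta_\eta=\{\Gamma\in\mathcal K:\eta\le|A|\le2\eta\},\quad 0\le\eta\le1.$$

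For the one-dimensional theory, see [10, 13]. Diehl, Friz and Mai [5] used rough paths to stabilize likelihood estimators for diffusions. Qian and Xu [17] treated (1.1) with symmetric $\Gamma$ and $H\in(\frac13,\frac12]$. They built consistent least squares estimators from a non-geometric lift, observed either continuously or through its first two levels over $n$ windows of length $h$, where $nh\to\infty$ and $nh^p\to0$ for a suitable $p>1$. They also proved that the Stratonovich Lévy area is $o(T)$, so that the Stratonovich version of their estimator tends to zero.

This last result rules out one estimator. It leaves open whether another function of the geometric lift, possibly involving many more levels, could do better. We settle this for every fixed depth.

Let $\mathbf X_{s,t}$ be the Stratonovich signature truncated at depth $N\ge2$. The observations are
$$\mathcal Y=(\mathbf X_{(j-1)h,jh})_{1\le j\le n},\qquad T=nh\ge1.$$
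Put $n_*=\min(n,T)$. We prove that
$$\inf_{\widehat\Gamma}\sup_{\Gamma\in\Theta_\eta}\mathbb E|\widehat\Gamma(\mathcal Y)-\Gamma|^2\asymp
\begin{cases}1/n_*,&N=2,3,\\[2pt] 1/(n_*+\eta^2T),&N\ge4.\end{cases}\tag{1.2}$$
The infimum is over all measurable estimators. The constants depend only on $d,H,N,\lambda_\pm$. We do not track their dependence on $N$, so depths growing with $T$ are not covered.

Three points follow from our analysis. First, in the symmetric class $\Theta_0$ studied by Qian and Xu, no fixed number of geometric levels improves the rate given by the increments alone. Uniformly consistent estimation on $\Theta_0$ is possible exactly when $n\to\infty$ and $T\to\infty$. Second, asymmetry makes long windows more informative, but only from depth four on, and only once $h$ exceeds $\eta^{-2}$. Third, the obstruction is specific to geometric lifts. One Itô-type signature of depth four gives risk $O(1/T)$ throughout $\mathcal K$.

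The closest statistical work concerns expected signatures. Papavasiliou and Ladroue [16] estimate parameters by matching them. Lucchese, Pakkanen and Veraart [14] and Schenck [18] estimate them from dependent windows, and Huber [11] obtains minimax rates for that problem. There the windows have fixed length. The difficulty in (1.2) is to bound the information in a window uniformly in its length, and we know of no earlier bound of this kind. Long-time limit theorems for iterated integrals are proved in [4, 12], and [4] shows that reversibility removes the area correction in the limit. Convergence in law, however, does not control arbitrary measurable estimators.

Two ideas in the proof come from earlier work. Representing a score by Malliavin integration by parts follows Gobet [8]. Obtaining uniform negative moments from the highest Wiener chaos is an idea of Herry, Malicet and Poly [9]. Their results assume that this chaos is asymptotically normal. We use instead a direct argument based on inserting random loops into the path.

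Section 2 collects the rough path and Gaussian tools. Section 3 establishes the long-time bounds and the non-degeneracy of the signature. Section 4 proves the lower bounds. Section 5 constructs the matching estimators and treats the non-geometric signature.

## 2 Rough paths and Gaussian analysis

Constants $c,C>0$ depend only on $d,H,N,\lambda_\pm$, and on the polynomial $F$ where one is specified. For a random variable, $Z=O(a)$ means that $\|Z\|_{L^p}\le C_pa$ for every $p<\infty$. Given a matrix $E$ with $|E|\le1$, a dot denotes the derivative at $\theta=0$ along $\Gamma+\theta E$, with $B$ held fixed.

### 2.1 Signatures and loops

Let $\mathfrak n\subset T^{(N)}(\mathbb R^d)$ be the Lie algebra spanned by the Lie elements of degrees $2,\dots,N$. Define
$$G_{s,t}=e^{X_s}\mathbf X_{s,t}e^{-X_t}.\tag{2.1}$$
This is the signature of the loop obtained by joining both ends of the path to the origin. Hence $G_{s,t}\in\exp\mathfrak n$, and $G_{s,t}G_{t,r}=G_{s,r}$.

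Fix a basis $e_1,\dots,e_M$ of $\mathfrak n$, with $e_i$ homogeneous of degree $\ell_i$.

**Lemma 2.1.** *There are smooth paths $\gamma_i$, compactly supported in $(\frac{i-1}M,\frac iM)$, such that $\int\gamma_i\,dt=0$ and $z\gamma_i$ has truncated signature $\exp(z^{\ell_i}e_i)$ for every $z\in\mathbb R$.*

*Proof.* By Chow's theorem [7, Chapter 7], $\exp e_i$ is the truncated signature of a piecewise linear path starting at zero. This path is closed, since $e_i$ has no component of degree one. Parametrize it smoothly, stopping at the corners. Then append an out-and-back excursion along a line, chosen to make the time integral zero. This leaves the signature unchanged. The formula for $z\gamma_i$ follows from homogeneity. ∎

### 2.2 Gaussian tools

Take $B$ to be two-sided. Up to a constant, its Cameron–Martin space $\mathfrak H$ has the norm
$$\|\zeta\|_{\mathfrak H}^2=\int_{\mathbb R}|\widehat{\zeta'}(\omega)|^2|\omega|^{2H-1}d\omega.$$
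Let $D$ be the Malliavin derivative and $\delta$ its adjoint. We use the following facts. For the first three see [15]. The fourth is the Carbery–Wright inequality [2].

* **(G1)** If a Hilbert-valued $Z$ belongs to the sum of the chaoses of order at most $q$, then $\|Z\|_{L^p}+\|DZ\|_{L^p}\le C_{p,q}\|Z\|_{L^2}$.
* **(G2)** $\operatorname{Var}Z\le\mathbb E\|DZ\|^2$.
* **(G3)** $\mathbb E\,\delta(U)^2\le\|U\|_{1,2}^2:=\mathbb E\|U\|^2+\mathbb E\|DU\|^2$.
* **(G4)** If $P\ne0$ is a polynomial of degree at most $q$ in independent standard Gaussians, then $\mathbb P(|P|\le\varepsilon\,\mathbb E|P|)\le C_q\varepsilon^{1/q}$.

The stationary solution $\bar X_t=\int_{-\infty}^te^{-\Gamma(t-s)}dB_s$ satisfies $X_t=\bar X_t-e^{-\Gamma t}\bar X_0$. Its covariance is $\mathbb E\bar X_t\bar X_0^\top=\int e^{i\omega t}f(\omega)d\omega$, where, for a constant $\kappa=\kappa(H)>0$,
$$f=\nu RR^*,\qquad R(\omega)=(i\omega+\Gamma)^{-1},\qquad\nu(\omega)=\kappa|\omega|^{1-2H}.$$

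A shift of $B$ by $\zeta\in\mathfrak H$ shifts $\bar X$ and $\dot{\bar X}$ by functions $g$ and $g_1$, with $\hat g=R\widehat{\zeta'}$ and $\hat g_1=-RE\hat g$. Let $\mathcal W=W^{H+1/2,2}$ be the Sobolev space. Since $H\le\frac12$,
$$\|g\|_{\mathcal W(\mathbb R)}+\|g_1\|_{\mathcal W(\mathbb R)}\le C\|\zeta\|_{\mathfrak H}.\tag{2.2}$$

Conversely, let $g\in C_c^\infty((0,\infty);\mathbb R^d)$ have integral zero. The shift $\iota g=g+\Gamma\int_0^\cdot g$ moves $X$ by exactly $g$. The inequality $(1+\omega^2)|\omega|^{2H-1}\le C(\omega^2+\omega^{-2})$ gives
$$\|\iota g\|_{\mathfrak H}^2\le C\Big(\|g'\|_{L^2}^2+\Big\|\int_0^\cdot g\Big\|_{L^2}^2\Big).$$
Suppose that $g_\alpha$ are such functions, bounded in $C^1$ and supported in disjoint intervals of length at most one. Their primitives also have disjoint supports, so
$$\Big\|\sum_\alpha c_\alpha\,\iota g_\alpha\Big\|_{\mathfrak H}^2\le C\sum_\alpha c_\alpha^2.\tag{2.3}$$

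### 2.3 Local functionals of fOU processes

For $1/H<p<4$, the lifts of the piecewise linear interpolations of fBM converge, in $p$-variation and in all moments, to its canonical geometric rough path; see [3] and [7, Chapter 15]. A geometric $p$-rough path can be translated continuously by a path of finite $q$-variation when $1/p+1/q>1$. The homogeneous norm of the translate is at most a constant times the sum of the two norms [7, Section 9.4].

On a bounded interval, $\mathcal W$ embeds in the paths of finite $(H+\frac12)^{-1}$-variation [6]. As $H>\frac14$, translation by elements of $\mathcal W$ is therefore defined, for $p$ close to $1/H$. Cameron–Martin shifts act on the lift by this translation [7, Chapter 15]. We write $\partial_g$ for the derivative under translation of the path by $g$.

Put $K=N(2M+50)$ and $\tau_0=1/(2KN)$. A *block* is an interval $I=[s,t]\subset[0,\infty)$ with length in $[\tau_0,1]$. A *local functional* $F_I(x)$ is a fixed polynomial $F$ in $x_s$ and the truncated signature of $x$ over $I$.

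**Lemma 2.2.** *The following bounds hold uniformly over blocks and $\Gamma,\Gamma'\in\mathcal K$.*

(i) *For $Z=X$ or $\bar X$, the variables $F_I(Z)$ and $\dot F_I(Z)$ have bounded chaos order and are $O(1)$. Also, $|\partial_gF_I(Z)|\le O(1)\|g\|_{C^1(I)}$ for all $g$ simultaneously.*

(ii) *Both $F_I(X^\Gamma)-F_I(\bar X^{\Gamma'})$ and $\dot F_I(X^\Gamma)-\dot F_I(\bar X^{\Gamma'})$ are $O(|\Gamma-\Gamma'|+e^{-\lambda_-s/2})$.*

(iii) *Let $I_k$ be non-overlapping blocks, and let $F_k$ be $F_{I_k}(\bar X)$ or $\dot F_{I_k}(\bar X)$. There are $L_k=O(1)$ such that, almost surely, for all real $c_k$,*
$$\Big\|\sum_kc_kDF_k\Big\|_{\mathfrak H}^2\le\sum_kc_k^2L_k^2.$$

*Proof.* On $I$, each process has the form $B-B_s+y$, where $y$ is jointly Gaussian with $B$ and $\|y\|_{C^1(I)}+\|\dot y\|_{C^1(I)}=O(1)$. The map $y\mapsto F_I(B-B_s+y)$ is a polynomial on $\mathcal W(I)$, since this holds for smooth approximations of $B$ and passes to the limit. By the translation bound and polarization, its multilinear coefficients have norms $O(1)$. Piecewise linear approximation also bounds the chaos order. This proves (i).

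For (ii), use $\|e^{-\Gamma t}\|\le e^{-\lambda_-t}$ and
$$X^\Gamma_t-\bar X^{\Gamma'}_t=-e^{-\Gamma t}\bar X^\Gamma_0-\int_{-\infty}^te^{-\Gamma(t-r)}(\Gamma-\Gamma')\bar X_r^{\Gamma'}dr.$$
This difference and its dot derivative have $C^1(I)$ norm $O(|\Gamma-\Gamma'|+e^{-\lambda_-s/2})$. The polynomial representation gives the claim.

For (iii), let $\zeta,g,g_1$ be as in (2.2). The same representation gives
$$|\langle DF_k,\zeta\rangle|\le O(1)\big(\|g\|_{\mathcal W(I_k)}+\|g_1\|_{\mathcal W(I_k)}\big),$$
with a random factor that does not depend on $\zeta$. The squared Sobolev–Slobodeckij norms over non-overlapping intervals sum to at most the squared norm over $\mathbb R$. Apply Cauchy–Schwarz and (2.2). ∎

Combining the lemma with (G1) and (G2), we obtain, for any $m$ non-overlapping blocks,
$$\sum_{k=1}^m\big(F_{I_k}(X)-\mathbb EF_{I_k}(\bar X)\big)=O(\sqrt m),\tag{2.4}$$
and likewise with $\dot F$ in place of $F$.

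### 2.4 Stationary expectations

For a matrix $\Gamma$ whose eigenvalues have positive real parts, set
$$V_\Gamma=\int f\,d\omega,\qquad J_\Gamma=\mathrm{p.v.}\!\int i\omega f\,d\omega,\qquad W_\Gamma(u,v)=(u^\top V_\Gamma u)(v^\top J_\Gamma u).$$
The real part of $f$ is even. Its imaginary part, together with its $\Gamma$-derivatives, is bounded at infinity by a multiple of $|\omega|^{-2-2H}$. Thus $V$ and $J$ are smooth in $\Gamma$. For symmetric $\Gamma$, the matrix $f$ is real, $J_\Gamma=0$, and scaling gives $V_\Gamma=c_H\Gamma^{-2H}$ with $c_H>0$.

**Lemma 2.3.** *For $u,v\in\mathbb R^d$,*
$$\mathbb E\int_s^t(\circ\,d\bar X_r)\bar X_r^\top=(t-s)J_\Gamma,\qquad\mathbb E\int_s^t(u\cdot\bar X_r)^3\circ d(v\cdot\bar X_r)=3(t-s)W_\Gamma(u,v).$$

*Proof.* Interpolate linearly with mesh $\varepsilon$. One segment is $Z_r=\frac12(\bar X_0+\bar X_\varepsilon)+r\Delta$, where $|r|\le\frac12$ and $\Delta=\bar X_\varepsilon-\bar X_0$. We have
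$$\mathbb E\Delta Z_r^\top=\int i\sin(\omega\varepsilon)f\,d\omega+r\,\mathbb E\Delta\Delta^\top.$$
The first term is antisymmetric and equals $\varepsilon J_\Gamma+o(\varepsilon)$. The second is odd in $r$. Integrating in $r$ and summing over segments gives the first identity.

For the second, Wick's formula gives $\mathbb E(u\cdot Z_r)^3(v\cdot\Delta)=3\,\mathbb E(u\cdot Z_r)^2\;v^\top\mathbb E[\Delta Z_r^\top]u$. The factor $\mathbb E(u\cdot Z_r)^2$ is even in $r$ and tends uniformly to $u^\top V_\Gamma u$. The odd term again integrates to zero. ∎

## 3 Long-time behaviour of the signature of fOU processes

Throughout this section, $\Gamma\in\mathcal K$ and $[t_0,t_0+h]\subset[0,\infty)$ is a window with $h\ge1$. Divide it into $m=KN\lceil h\rceil$ blocks $[t_{k-1},t_k]$ of common length $\tau\in[\tau_0,2\tau_0]$. Write $G=G_{t_0,t_m}$. We assume one of two conditions:

* **(a)** $E$ is symmetric and $|A|^2h\le8$;
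* **(b)** $N\le3$ and $\dot J_\Gamma=0$.

### 3.1 Scaling and moment bounds

Regard $\mathfrak n$ as a Euclidean vector space, and let $\mathfrak f\subset T^{(N)}(\mathfrak n)$ be the free step-$N$ nilpotent Lie algebra over it. Let $\pi_m:\mathfrak f\to\mathfrak n$ be the Lie homomorphism that sends each generator $x\in\mathfrak n$ to $\sqrt m\,x$. Define a Euclidean norm on $\mathfrak n$ by
$$|x|_m=\min\{|y|:\pi_my=x\}.$$
Directly from the definition,
$$|x|_m\le m^{-1/2}|x|,\qquad|[x,y]|_m\le C|x|_m|y|_m.\tag{3.1}$$
Put $e_{i_1\dots i_r}=[e_{i_1},[\dots,[e_{i_{r-1}},e_{i_r}]\dots]]\in\mathfrak n$. Nested brackets of generators span $\mathfrak f$. Hence the dual norm of $\phi\in\mathfrak n^*$ satisfies
$$|\phi|_m^2=|\phi\circ\pi_m|^2\asymp\sum_{r=1}^Nm^r\sum_{i_1,\dots,i_r}\phi(e_{i_1\dots i_r})^2.\tag{3.2}$$
Operator norms on $\mathfrak n$ refer to $|\cdot|_m$, and $\operatorname{Ad}(g)x=gxg^{-1}$.

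**Proposition 3.1.** *Under (a) or (b), uniformly in $0\le i\le j\le m$,*
$$\|\operatorname{Ad}(G_{t_i,t_j})^{\pm1}\|=O(1),\qquad|\dot GG^{-1}|_m=O(1).$$

*Proof.* Put $b_k=\log G_{t_{k-1},t_k}$. Its coordinates are local functionals.

*Case (b).* Here $\mathfrak n$ is abelian, the adjoint actions are trivial, and $\dot GG^{-1}=\sum_k\dot b_k$. The degree-two part of $b_k$ is the antisymmetric part of $\int X\otimes\circ\,dX$ over the block. By Lemma 2.3, its stationary mean has derivative zero. The degree-three part has stationary mean zero for every $\Gamma$, by the symmetry $\bar X\mapsto-\bar X$. Thus (2.4) gives $\sum_k\dot b_k=O(\sqrt m)$, and (3.1) concludes.

*Case (a), Step 1: the reversible process.* Let $\bar b_k$ be the analogue of $b_k$ for the stationary process with drift $S+\theta E$. In $T^{(N)}(\mathfrak n)$, set
$$q_k=\exp(\bar b_k/\sqrt m),\qquad Q_{i,j}=q_{i+1}\cdots q_j.$$
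The spectral density is real, so this process is reversible. Reversing time inverts (2.1). Hence $(\bar b_{i+1},\dots,\bar b_j)$ has the law of $(-\bar b_j,\dots,-\bar b_{i+1})$, and $Q_{i,j}$ has the law of its inverse. It follows that $\mathbb E\log Q_{i,j}=0$ for all small $\theta$.

To treat values and derivatives together, write $Q^\sharp=\begin{pmatrix}Q&\dot Q\\0&Q\end{pmatrix}$. This operation respects products, and $\mathbb E\log Q^\sharp_{i,j}=0$.

We prove $Q^\sharp_{i,j}=O(1)$, uniformly in $i,j,m$, by induction on the tensor degree $r$ in $T^{(N)}(\mathfrak n)$. Degree zero is constant. For $r\ge1$, the degree-$r$ parts of $Q^\sharp_{i,j}$ and $\log Q^\sharp_{i,j}$ differ by a polynomial in the lower degrees. So the degree-$r$ part has bounded mean. Next,
$$DQ^\sharp_{i,j}=\sum_{i<k\le j}Q^\sharp_{i,k-1}(Dq_k^\sharp)Q^\sharp_{k,j}.$$
The middle factor has no degree-zero part, so only degrees below $r$ of the outer factors contribute. Each degree-$r$ coordinate is therefore a sum of boundedly many expressions $\sum_kc_kDF_k$, with $F_k$ as in Lemma 2.2(iii) and $c_k=O(m^{-1/2})$. That lemma and (G2) bound the variance. The chaos order is at most $N^2$, so (G1) completes the induction.

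*Step 2: perturbation.* Write $\exp(b_k/\sqrt m)^\sharp=q_k^\sharp+d_k$. By Lemma 2.2(ii) and (a),
$$\sum_k\|d_k\|_{L^p}\le C_pm^{-1/2}(m|A|+1)\le C_p'.$$
Since $d_k$ has no degree-zero part,
$$\prod_{i<k\le j}(q_k^\sharp+d_k)=Q^\sharp_{i,j}+\sum_{r=1}^N\ \sum_{i<k_1<\dots<k_r\le j}Q^\sharp_{i,k_1-1}d_{k_1}Q^\sharp_{k_1,k_2-1}\cdots d_{k_r}Q^\sharp_{k_r,j}.$$
This is $O(1)$ by Hölder's inequality.

By the Baker–Campbell–Hausdorff formula, $L=\log G_{t_i,t_j}$ equals $\pi_m\log\prod_{i<k\le j}\exp(b_k/\sqrt m)$. Thus $|L|_m+|\dot L|_m=O(1)$. The conclusion follows from (3.1) and the finite series
$$\operatorname{Ad}(e^{\pm L})=e^{\pm\operatorname{ad}L},\qquad(\partial_\theta e^L)e^{-L}=\sum_{r\ge0}\frac{(\operatorname{ad}L)^r\dot L}{(r+1)!}.\qquad∎$$

### 3.2 Uniform non-degeneracy

For $\alpha=(k,i)$, with $1\le k\le m$ and $1\le i\le M$, let $g_\alpha(t)=\gamma_i((t-t_{k-1})/\tau)$. Define
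$$\Omega_\alpha=(\partial_{g_\alpha}G)G^{-1}=\operatorname{Ad}(G_{t_0,t_{k-1}})\big[(\partial_{g_\alpha}G_{t_{k-1},t_k})G_{t_{k-1},t_k}^{-1}\big].\tag{3.3}$$
Let $\Omega:\mathbb R^{mM}\to(\mathfrak n,|\cdot|_m)$ be the operator with these columns. Lemma 2.2(i), (3.1) and Proposition 3.1 give $|\Omega_\alpha|_m=O(m^{-1/2})$. Hence $\|\Omega\|_{HS}=O(1)$.

**Proposition 3.2.** *Under (a) or (b), the least singular value $\sigma=\min_{|\phi|_m=1}|\phi\Omega|$ satisfies $\mathbb E\sigma^{-32}\le C$.*

*Proof. Step 1: independent loops.* By (2.3), there is a constant $\rho>0$ such that the Gram matrix $\mathcal G$ of the vectors $\rho\,\iota g_\alpha$ is at most the identity. Append to each of these vectors the corresponding column of $(\mathrm{Id}-\mathcal G)^{1/2}$. This gives an orthonormal family in $\mathfrak H\oplus\mathbb R^{mM}$.

On the enlarged Gaussian space, the family defines independent standard Gaussians $\xi_\alpha$ with $\mathbb E[X_t\xi_\alpha]=\rho g_\alpha(t)$. Therefore
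$$X=X'+\rho\sum_\alpha\xi_\alpha g_\alpha,\qquad X'\text{ independent of }\xi.$$
The lift of $X'$ is a limit of lifts of its interpolations, so it is also independent of $\xi$.

Split the blocks into $K$ consecutive groups of $m/K\ge N$ blocks each. Let $s_j$ be the starting time of group $j$. Define $\Omega^{(j)}$ by the right side of (3.3), for $\alpha$ in this group and with $s_j$ in place of $t_0$. It depends only on $X'$ and the variables $\xi_\alpha$ of group $j$. As above,
$$\mu_j:=\mathbb E\big[\|\Omega^{(j)}\|_{HS}^2\mid X'\big]^{1/2}=O(1).$$

*Step 2: a conditional lower bound.* Write $\|\cdot\|'$ for the conditional $L^2$ norm given $X'$. We claim that, almost surely, for every $\phi\in\mathfrak n^*$,
$$|\phi|_m\le C_0(1+\mu_j)^N\|\phi\Omega^{(j)}\|'.\tag{3.4}$$
Decompose $\phi=\sum_{\ell=2}^N\phi_\ell$ by degree in $T^{(N)}(\mathbb R^d)$. The degree-$\ell$ part of $\Omega^{(j)}_\alpha$ is homogeneous of degree $\ell-1$ in the path. So it is a polynomial of degree at most $\ell-1$ in $\xi$, and its terms of degree $\ell-1$ are obtained by setting $X'=0$.

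When $X'=0$, Lemma 2.1 shows that the loop signature of the group is the ordered product $\prod_{k,i}\exp((\rho\xi_{k,i})^{\ell_i}e_i)$. In this case
$$\Omega^{(j)}_{k,i}=\ell_i(\rho\xi_{k,i})^{\ell_i-1}\Big[\prod_{(k',i')<(k,i)}\exp\big((\rho\xi_{k',i'})^{\ell_{i'}}\operatorname{ad}e_{i'}\big)\Big]e_i,$$
where the product runs in time order within the group. Take blocks $k_1<\dots<k_r$ of the group, and indices with $\ell_{i_1}+\dots+\ell_{i_r}=\ell$. In $\Omega^{(j)}_{k_r,i_r}$, the monomial
$$\xi_{k_1,i_1}^{\ell_{i_1}}\cdots\xi_{k_{r-1},i_{r-1}}^{\ell_{i_{r-1}}}\,\xi_{k_r,i_r}^{\ell_{i_r}-1}$$
has coefficient $\rho^{\ell-1}\ell_{i_r}e_{i_1\dots i_r}$. Different choices give different pairs of column and monomial.

Let $\Pi$ be the projection onto the Hermite polynomials in $\xi$ of degree $\ell-1$. For a polynomial of degree at most $\ell-1$, the squared norm of this projection is at least the sum of the squares of its coefficients of degree $\ell-1$. Therefore, whatever the value of $X'$,
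$$\big(\|\Pi\phi_\ell\Omega^{(j)}\|'\big)^2\ge c\sum_{r=1}^N\binom{m/K}{r}\sum_{i_1,\dots,i_r}\phi_\ell(e_{i_1\dots i_r})^2\ge c|\phi_\ell|_m^2,$$
by (3.2). The projection annihilates the contributions of $\phi_{\ell'}$ with $\ell'<\ell$. Thus
$$c|\phi_\ell|_m\le\|\phi\Omega^{(j)}\|'+\mu_j\sum_{\ell'>\ell}|\phi_{\ell'}|_m.$$
Downward induction on $\ell$ proves (3.4).

*Step 3: small-ball probabilities.* Set
$$\Lambda=1+\|\Omega\|+C_0\max_{j\le K}(1+\mu_j)^N\|\operatorname{Ad}(G_{t_0,s_j})^{-1}\|=O(1).$$
Let $\mathcal F_j$ be generated by $X'$ and the variables $\xi_\alpha$ of the first $j$ groups. Fix $\phi$ with $|\phi|_m=1$. The covector $\phi^{(j)}=\phi\circ\operatorname{Ad}(G_{t_0,s_j})$ is $\mathcal F_{j-1}$-measurable. With $P_j=|\phi^{(j)}\Omega^{(j)}|^2$, (3.3) and (3.4) give
$$|\phi\Omega|^2=\sum_{j=1}^KP_j,\qquad\mathbb E[P_j\mid\mathcal F_{j-1}]\ge\Lambda^{-2}.$$
The event $\{P_j\le\varepsilon^2\mathbb E[P_j\mid\mathcal F_{j-1}]\}$ belongs to $\mathcal F_j$. By (G4), its conditional probability given $\mathcal F_{j-1}$ is at most $C\varepsilon^{1/N}$. If $|\phi\Omega|\le\varepsilon/\Lambda$, all $K$ of these events occur. Hence
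$$\mathbb P(|\phi\Omega|\le\varepsilon/\Lambda)\le C\varepsilon^{K/N}.$$

For $0<\varepsilon<1$, take an $\varepsilon^4$-net of the unit sphere of $(\mathfrak n^*,|\cdot|_m)$ with at most $C\varepsilon^{-4M}$ points. If $\sigma\le\varepsilon^3$ and $\Lambda\le1/\varepsilon$, some point of the net satisfies $|\phi\Omega|\le2\varepsilon^3\le2\varepsilon^2/\Lambda$. By the choice of $K$,
$$\mathbb P(\sigma\le\varepsilon^3)\le\mathbb P(\Lambda>1/\varepsilon)+C\varepsilon^{2K/N-4M}\le C\varepsilon^{100}.$$
Since $100/3>32$, the proposition follows. ∎

## 4 Lower bounds for geometric rough path estimators

### 4.1 Integration by parts

We now reproduce the effect of a change of drift on $\mathcal Y$ by a Cameron–Martin shift. The cost of this shift is bounded on each window, however long the window is.

**Proposition 4.1.** *Let $\Gamma\in\mathcal K$. Suppose that $h<1$, or that $h\ge1$ and (a) or (b) holds. Then, for every $\Phi\in C_b^1$,*
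$$\Big|\frac d{d\theta}\Big|_{\theta=0}\mathbb E\,\Phi(\mathcal Y^{\Gamma+\theta E})\Big|\le C\sqrt{n_*}\,\|\Phi\|_\infty.$$

*Proof.* It suffices to find an $\mathfrak H$-valued $U$ with
$$\langle D\mathcal Y,U\rangle=\dot{\mathcal Y},\qquad\|U\|_{1,2}^2\le Cn_*.\tag{4.1}$$
Indeed, the derivative then equals $\mathbb E[\Phi(\mathcal Y)\delta(U)]$, and (G3) applies.

*Short windows.* Let $h<1$, so that $n_*=T$. Take $U'=-EX\mathbf 1_{[0,T]}$. This shift moves $X$ by $\dot X$ on $[0,T]$. By Plancherel's identity, the frequencies $|\omega|\ge1$ contribute at most $CT$ to $\mathbb E\|U\|^2$. Since $f$ is bounded and $X-\bar X$ decays exponentially, $\mathbb E|\int_0^Te^{-i\omega t}X_tdt|^2\le CT$. The frequencies $|\omega|<1$ therefore contribute at most $CT\int_{-1}^1|\omega|^{2H-1}d\omega$. As $U$ belongs to the first chaos, (4.1) follows.

*Long windows.* Let $h\ge1$, so that $n_*=n$. We first match the endpoints. Fix a scalar $\psi\in C_c^\infty(-\tau_0,\tau_0)$ with $\psi(0)=1$ and $\int\psi=0$, and set
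$$y(t)=\sum_{j=1}^n\dot X_{jh}\,\psi(t-jh).$$
By (2.3), $\|\iota y\|_{1,2}^2\le Cn$.

Consider one window, with the notation of Section 3. The remaining discrepancy is
$$\Xi=(\dot G-\partial_yG)G^{-1}\in\mathfrak n.$$
Only the first and last blocks contribute to $(\partial_yG)G^{-1}$, each by a term of the form (3.3). Lemma 2.2(i) and Proposition 3.1 thus give $|\Xi|_m=O(1)$. Define
$$a=\Omega^*(\Omega\Omega^*)^{-1}\Xi\in\mathbb R^{mM}.$$
The chaos orders of $\Omega$ and $\Xi$ are bounded. By (G1), their Malliavin derivatives are $O(1)$ in the corresponding Hilbert norms. Hence $|a|+\|Da\|\le(1+\sigma^{-4})O(1)$, and Proposition 3.2 gives $\|a\|_{1,2}\le C$. Differentiation of the inverse is justified by replacing $\Omega\Omega^*$ with $\Omega\Omega^*+\varepsilon\,\mathrm{Id}$ and using the same bound for dominated convergence.

Let $w$ be the sum of $y$ and of the functions $\sum_\alpha a_\alpha g_\alpha$ over all windows. Then $w(jh)=\dot X_{jh}$ for $0\le j\le n$. On each window $\Omega a=\Xi$, so $\partial_wG=\dot G$. By (2.1), $\partial_w\mathcal Y=\dot{\mathcal Y}$. Finally, (2.3), applied to the coefficients and to their Malliavin derivatives, gives $\|\iota w\|_{1,2}^2\le Cn$. Thus $U=\iota w$ satisfies (4.1). ∎

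### 4.2 Arbitrary depth

Let $P_\Gamma$ denote the law of $\mathcal Y$.

**Theorem 4.2.** *Let $d\ge2$, $H\in(\frac14,\frac12]$, $N\ge2$ and $T=nh\ge1$. If $S+A$ and $S'+A$ belong to $\mathcal K$, with $S,S'$ symmetric and $A$ antisymmetric, then*
$$d_{TV}(P_{S+A},P_{S'+A})\le C\sqrt{n_*+|A|^2T}\;|S-S'|.$$

*Proof.* If $h<1$ or $|A|^2h\le8$, integrate Proposition 4.1 along the segment joining the two matrices. Then take the supremum over $\Phi\in C_b^1$ with $\|\Phi\|_\infty\le1$.

Otherwise, divide every window into $q=\lfloor|A|^2h/4\rfloor$ equal parts. Their length $h'$ satisfies $h'\ge1$ and $|A|^2h'\le8$, and their total number is at most $|A|^2T/4$. The previous case applies to these finer observations. By Chen's identity, $\mathcal Y$ is a function of them. ∎

**Corollary 4.3.** *Fix $N$ and $n$, and let $T\to\infty$. No estimator based on $\mathcal Y$ is consistent at every point of a nonempty open set of symmetric positive-definite matrices.*

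*Proof.* Choose $\lambda_\pm$ so that the set meets the interior of $\Theta_0$ within the symmetric matrices. By Theorem 4.2, the set contains two distinct matrices whose laws are at total variation distance at most $\frac12$ for all $T\ge1$. Consistency at both would force this distance to tend to one. ∎

**Remark 4.4.** Subtracting a known deterministic function from the second level does not change the depth-two experiment. Our bounds therefore cover the data of [17] whenever the Itô correction is computed from a fixed trial drift. The correction computed from the true symmetric drift is different, because for $H<\frac12$ it reveals that drift exactly. Indeed, the correction can be read from the symmetric part of the second level. On an eigenspace with eigenvalue $\lambda$ it equals
$$\varphi_\lambda(h)=H\int_0^he^{-\lambda s}s^{2H-1}(1+\lambda(h-s))\,ds,$$
and integration by parts gives $\partial_\lambda\varphi_\lambda(h)=H(1-2H)\int_0^he^{-\lambda s}s^{2H-1}(h-s)\,ds>0$.

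### 4.3 Depths two and three

**Proposition 4.5.** *Let $N\in\{2,3\}$ and $\eta\in[0,1]$. There is a curve $\Gamma(\lambda)$ in $\Theta_\eta$, defined on an interval of length $c$, such that*
$$|\Gamma(\lambda)-\Gamma(\lambda')|\ge|\lambda-\lambda'|,\qquad d_{TV}(P_{\Gamma(\lambda)},P_{\Gamma(\lambda')})\le C\sqrt{n_*}\,|\lambda-\lambda'|.$$

*Proof.* Let $A_0$ have entries $1$ and $-1$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. For $\Gamma=\lambda\,\mathrm{Id}+\beta A_0$, diagonalizing $A_0$ gives $J_\Gamma=-j(\lambda,\beta)A_0$, where
$$j(\lambda,\beta)=\mathrm{p.v.}\!\int\frac{\omega\,\nu(\omega)\,d\omega}{\lambda^2+(\omega-\beta)^2}=\kappa\int_0^\infty\frac{\chi(x+\beta)-\chi(x-\beta)}{\lambda^2+x^2}dx,\qquad\chi(x)=x|x|^{1-2H}.$$
The principal value may be recentred because its integrand tends to zero. Since $\chi'>0$ away from zero, we have $c\le\partial_\beta j\le C$ and $|\partial_\lambda j|\le2j/\lambda\le C\beta$ on $[\lambda_-,\lambda_+]\times[0,2]$.

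The level curves of $j$ thus satisfy $|\beta'(\lambda)|\le C\beta(\lambda)$. Start at $\lambda=(\lambda_-+\lambda_+)/2$ with $|\beta A_0|=3\eta/2$. By Grönwall's inequality, the curve remains in $\Theta_\eta$ over an interval whose length does not depend on $\eta$. Its speed is bounded and $J$ is constant along it, so condition (b) holds. Integrate Proposition 4.1. ∎

## 5 Rate-optimal estimators

### 5.1 Recovering the drift from moments

We equip the space of polynomials containing $W_\Gamma$ with any fixed Euclidean norm.

**Lemma 5.1.** *For $\Gamma=S+A$ and $\Gamma'$ in $\mathcal K$,*
$$|\Gamma'-\Gamma|\le C\big(|V_{\Gamma'}-V_\Gamma|+|J_{\Gamma'}-J_\Gamma|\big),\tag{5.1}$$
$$|A|\,|\Gamma'-\Gamma|\le C\big(|W_{\Gamma'}-W_\Gamma|+|J_{\Gamma'}-J_\Gamma|\big).\tag{5.2}$$

*Proof.* We show that $(V,J)$ is an injective immersion on the open set of matrices with spectrum in the open right half-plane. Inequality (5.1) then holds on each compact subset of that set.

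Since $i\omega R=\mathrm{Id}-\Gamma R$, we have $J_\Gamma=\mathrm{p.v.}\int R^*\nu\,d\omega-\Gamma V_\Gamma$. Suppose that $\Gamma_1,\Gamma_2$ share the values $(V,J)$, and put $E=\Gamma_1-\Gamma_2$. The resolvent identity gives
$$EV=-\int(R_1ER_2)^*\nu\,d\omega.$$
Multiply on the right by $E^\top$ and take traces. This yields
$$\int|ER_1+(ER_2)^*|^2\nu\,d\omega=2\operatorname{tr}(EVE^\top)+2\operatorname{Re}\int\operatorname{tr}(ER_1ER_2)\,\nu\,d\omega=0.$$
Thus $E(z+\Gamma_1)^{-1}=(z-\Gamma_2^\top)^{-1}E^\top$ on the imaginary axis. The left side is holomorphic on the closed right half-plane and the right side on the closed left half-plane. Both vanish at infinity, so Liouville's theorem gives $E=0$. If $\dot V=\dot J=0$ in a direction $E$, the same computation applies with $R_1=R_2$. This proves (5.1).

Now compare $\Gamma$ with the symmetric matrix $(V_\Gamma/c_H)^{-1/(2H)}$, which has the same $V$ and has $J=0$. Inequality (5.1), on a larger compact set, gives $|A|\le C|J_\Gamma|$. Moreover,
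$$\big(u^\top(V_{\Gamma'}-V_\Gamma)u\big)(v^\top J_\Gamma u)=(W_{\Gamma'}-W_\Gamma)(u,v)-(u^\top V_{\Gamma'}u)\big(v^\top(J_{\Gamma'}-J_\Gamma)u\big).$$
A product of nonzero polynomials is nonzero. By compactness and homogeneity, the left side has norm at least $c|V_{\Gamma'}-V_\Gamma||J_\Gamma|$. Together with (5.1), this proves (5.2). ∎

### 5.2 The minimax rate

Choose $n'\asymp n_*$ observation times $r_k\in\{h,\dots,nh\}$, at distance at least $\frac12$ from each other and from zero. Define
$$\widehat V=\frac1{n'}\sum_kX_{r_k}X_{r_k}^\top,\qquad\widehat J=\frac1T\int_0^T(\circ\,dX_t)X_t^\top,\qquad\widehat W(u,v)=\frac1{3T}\int_0^T(u\cdot X_t)^3\circ d(v\cdot X_t).$$
Since $X_0=0$, Chen's identity shows that these are functions of the data at depths one, two and four, respectively. In particular, $\widehat W(u,v)=\frac2T\langle\mathbf X_{0,T},u\otimes u\otimes u\otimes v\rangle$.

Let $\widehat\Gamma$ be a measurable minimizer, over $\Gamma'\in\mathcal K$, of
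$$n_*|V_{\Gamma'}-\widehat V|^2+T|J_{\Gamma'}-\widehat J|^2+\mathbf 1_{\{N\ge4\}}T|W_{\Gamma'}-\widehat W|^2.\tag{5.3}$$

**Theorem 5.2.** *Let $d\ge2$, $H\in(\frac14,\frac12]$ and $N\ge2$. Then (1.2) holds uniformly in $n\ge1$, $T=nh\ge1$ and $\eta\in[0,1]$. The rate is attained by the estimator (5.3), which does not use $\eta$.*

*Proof.* Apply (2.4) and Lemma 2.3. For $\widehat V$, use blocks of length $\frac12$ ending at the $r_k$. For $\widehat J$ and $\widehat W$, divide $[0,T]$ into $\lceil T\rceil$ equal blocks. This shows that (5.3) has bounded expectation at $\Gamma'=\Gamma$, and hence also at $\Gamma'=\widehat\Gamma$. The triangle inequality and Lemma 5.1 give
$$\big(n_*+\mathbf 1_{\{N\ge4\}}|A|^2T\big)\,\mathbb E|\widehat\Gamma-\Gamma|^2\le C.$$

For the lower bound, put $\mathcal I=n_*+\mathbf 1_{\{N\ge4\}}\eta^2T\ge1$. Use Theorem 4.2 with $|A|=\eta$ if $N\ge4$, and Proposition 4.5 otherwise. They provide two points of $\Theta_\eta$, at distance at least $c\,\mathcal I^{-1/2}$, whose laws are at total variation distance at most $\frac12$. At one of these points, any estimator errs by at least half their distance with probability at least $\frac14$. Its risk there is at least $c/\mathcal I$. ∎

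For symmetric drift, $V_\Gamma=c_H\Gamma^{-2H}$. The statistic $\widehat V$, which uses only increments, therefore already attains the optimal rate on $\Theta_0$.

### 5.3 A non-geometric signature

Define $\widetilde{\mathbf X}_t\in T^{(4)}(\mathbb R^d)$ by
$$d\widetilde{\mathbf X}_t=\widetilde{\mathbf X}_t\otimes\big(\circ\,dX_t-\tfrac12\mathrm{Id}\,dt\big),\qquad\widetilde{\mathbf X}_0=1,$$
where $\mathrm{Id}$ is regarded as a tensor of degree two. The correction does not involve $\Gamma$. For $H=\frac12$, this is the Itô signature.

**Proposition 5.3.** *For $d\ge2$, $H\in(\frac14,\frac12]$ and $T\ge1$, there is an estimator based only on $\widetilde{\mathbf X}_T$ whose mean square error is at most $C/T$ throughout $\mathcal K$.*

*Proof.* Let $u,v$ be orthonormal, and put $x=u\cdot X$ and $y=v\cdot X$. Write $[w]$ for the coordinate of $\widetilde{\mathbf X}_T$ along a word $w$ in $u,v$. With Stratonovich integrals over $[0,T]$, the defining equation gives $[vu]=\int y\,dx$ and
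$$[vvu]=\tfrac12\int y^2dx-\tfrac12\int t\,dx,\qquad[uvv]=\tfrac12\int(y_T-y)^2dx-\tfrac12\int x\,dt,$$
$$[uvvu]=\tfrac12x_T\int y^2dx-\tfrac12[vu]^2-\tfrac12\int x\,(x_T-x)\,dt.$$
These identities hold for smooth paths and pass to the limit. They imply
$$\int_0^Tx_t\,dt=[vvu]-[uvv]+\tfrac12x_T(y_T^2+T)-y_T[vu],$$
$$\int_0^T(x_T-x_t)^2dt=2[uvvu]-2x_T[vvu]+[vu]^2.$$
By polarization, $\widetilde{\mathbf X}_T$ determines $T^{-1}\int_0^TX_tX_t^\top dt$. This estimates $V_\Gamma$ with mean square error at most $C/T$, by Wick's formula, because $f\in L^2$ and $X-\bar X$ decays exponentially. The second level of $\widetilde{\mathbf X}_T$ determines $\widehat J$. Minimize the distance from $(V_{\Gamma'},J_{\Gamma'})$ to these two statistics over $\mathcal K$, and apply (5.1). ∎

## References

1. H. Boedihardjo, X. Geng, T. Lyons, D. Yang. The signature of a rough path: uniqueness. *Adv. Math.* 293 (2016).
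2. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).
3. L. Coutin, Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields* 122 (2002).
4. J.-D. Deuschel, T. Orenshtein, N. Perkowski. Additive functionals as rough paths. arXiv:1912.09819.
5. J. Diehl, P. Friz, H. Mai. Pathwise stability of likelihood estimators for diffusions via rough paths. *Ann. Appl. Probab.* 26 (2016).
6. P. Friz, N. Victoir. A variation embedding theorem and applications. *J. Funct. Anal.* 239 (2006).
7. P. Friz, N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.
8. E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7 (2001).
9. R. Herry, D. Malicet, G. Poly. Superconvergence phenomenon in Wiener chaoses. arXiv:2303.02628.
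10. Y. Hu, D. Nualart, H. Zhou. Parameter estimation for fractional Ornstein–Uhlenbeck processes of general Hurst parameter. *Stat. Inference Stoch. Process.* 22 (2019).
11. F. Huber. Weak and strong discretization errors for signatures of Gaussian processes, and optimal estimation of expected signatures under weak dependence. arXiv:2611.08588.
12. Y. Kifer. Limit theorems for signatures. arXiv:2306.13376.
13. M. Kleptsyna, A. Le Breton. Statistical analysis of the fractional Ornstein–Uhlenbeck type process. *Stat. Inference Stoch. Process.* 5 (2002).
14. L. Lucchese, M. Pakkanen, A. Veraart. Learning with expected signatures: theory and applications. arXiv:2505.20465.
15. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
16. A. Papavasiliou, C. Ladroue. Parameter estimation for rough differential equations. *Ann. Statist.* 39 (2011).
17. Z. Qian, X. Xu. Lévy area analysis and parameter estimation for fOU processes via non-geometric rough path theory. *Acta Math. Sci.* (2024); arXiv:1803.11039.
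18. B. Schenck. Finite-sample bounds for expected signature estimation under weak and long-range dependence. arXiv:2605.20541.
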